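# Asymptotically most powerful tests for residual dependence in large factor models with nonsynchronous observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $d$ diffusion processes driven by $r$ unobserved common factors. Each process is observed at its own times, of order $n$ in number, and $d\to\infty$ with $d/n\to0$. The null hypothesis is that the idiosyncratic parts are independent. For any pattern of correlations of order $(nd)^{-1/2}$, we determine the largest asymptotic power, averaged over the unknown signs of the components. It is an explicit function of $\det(\mathcal E-K)$, where the $d\times d$ matrix $K$ is built from the correlations and the overlaps of the observation intervals. Consistent detection is possible exactly when $\liminf\|K\|\ge1$. The upper bound holds even if the factors are observed. A polynomial-time test attains it without knowing the factors, the loadings or the volatilities, although the factors have about as many unknown increments as there are observations. Under Poisson sampling we obtain the exact maximin power for testing $r$ factors against $r+1$. The whole effect of nonsynchronicity is then to replace $n$ by $\frac43(1-\log2)\,n$.

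## 1 Introduction

Prices in a large market move together because they share a few common factors. A factor model accounts for all of this comovement if its residuals are independent across assets. With intraday data, this hypothesis must be tested under three handicaps: the number of assets is large, the factors are not observed, and different assets trade at different times.

Optimal testing is well understood in a fixed dimension. Choi, Hall and Schick [6] showed how local asymptotic normality leads to asymptotically uniformly most powerful invariant (AUMPI) tests. When the dimension grows, a detection threshold appears (Baik, Ben Arous and Péché [3]). For independent Gaussian vectors, Onatski, Moreira and Hallin [19] found the power envelope against one spike below this threshold. Related results are due to Cai and Ma [5], Perry et al. [21], Banerjee and Ma [4], and Hansen, Ploberger and Tong [10]. De and Kunisky [7] proved lower bounds for spiked Wigner matrices with a general variance profile, and [22] gives a power envelope for common noise in a particle system.

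For nonsynchronous observations, Hayashi and Yoshida [11] constructed a consistent covariance estimator. Ogihara and Yoshida [18] and Ogihara [16] developed quasi-likelihood inference. Ogihara and Ueno [17] then proved that quasi-likelihood ratio tests are AUMPI for two processes with deterministic coefficients. They name the residuals of multi-factor models as an application, but their theory has two components and a fixed number of parameters. Large factor models for high-frequency data have been studied on a common time grid, for instance by Aït-Sahalia and Xiu [1] and Pelger [20]. Koike [14] tests the residual structure when the factor is observed. To our knowledge, neither the optimal power nor the detection threshold is known for many nonsynchronously observed processes.

Latent factors cause a difficulty here that has no synchronous counterpart. On a common grid, one removes them by a cross-sectional regression at each time and loses a fraction $r/d$ of the data. Now suppose that there is one factor, with known nonzero loadings, and that no two assets share an interior observation time. Then $N$ observed increments involve $N-d+1$ unknown increments of the factor. Regression leaves only $d-1$ degrees of freedom, however large $n$ is.

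In this paper we show that the latent factors nevertheless cost no power in the limit. There are three main results.

1. We bound the power of every test, including tests that see the factors, for a general correlation pattern and a general sampling scheme (Theorem 2.2).
2. We construct a test that attains this bound from the nonsynchronous prices alone (Theorems 2.1 and 2.3). This locates the detection threshold exactly.
3. Under Poisson sampling we evaluate the bound in closed form and solve the maximin problem for the number of factors (Theorems 3.1 and 3.2).

Several tools are borrowed. Identifying a likelihood ratio through cycle statistics and a second moment is the method of Janson [13], in the Gaussian form of [4]. Second moments over random signs are used in [5, 7, 21]. Drawing residuals from their conditional law is the idea behind simulated residuals [9] and the simulation smoother [8]. The new steps are a limit theorem for cycles of overlap matrices that tolerates any covariance error of Frobenius norm $o(\sqrt d)$, and a proof that the latent factors and the estimated parameters produce only such an error.

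Our results concern constant loadings and volatilities without observation noise. Optimality is in the sense of average or maximin power. As in [19], the optimal test depends on the alternative.

Section 2 defines the model and the test, states the general theorems and discusses computation. Section 3 treats Poisson sampling. All proofs are in Section 4.

### Notation

We write $\mathcal E$ for an identity matrix or operator, $|x|$ for a Euclidean norm, and $|I|$ for the length of an interval. The operator and Frobenius norms are $\|A\|$ and $\|A\|_F$, and $\langle A,A'\rangle=\operatorname{tr}(A^\top A')$. A vector $U$ of increments is split into blocks $U_1,\dots,U_d$, one for each component, and a matrix $A$ acting on such vectors has blocks $A_{lm}$. Symmetric matrices are ordered as quadratic forms. The constant $C$ does not depend on $n,l,m$ and may change from line to line. Finally, $\Phi$ is the standard normal distribution function, $\Phi(\infty)=1$, and $z_\alpha=\Phi^{-1}(1-\alpha)$ for a fixed $\alpha\in(0,1)$.

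## 2 Main results

### 2.1 Settings and the test statistic

For $1\le l\le d$ and $t\in[0,1]$, let
$$
dX^l_t=\mu^l_t\,dt+\lambda_l^\top dF_t+\sigma_l\,dB^l_t,\qquad X_0^l=0. \tag{2.1}
$$
Here $F$ is an unobserved $r$-dimensional standard Wiener process. The process $B$ is a continuous Gaussian martingale, independent of $F$, with $d\langle B\rangle_t=R_t\,dt$ for deterministic correlation matrices $R_t=(\rho^{lm}_t)$. The deterministic drifts $\mu^l$, the loadings $\lambda_l\in\mathbb R^r$ and the volatilities $\sigma_l$ are unknown. The number $r\ge0$ is fixed and known, and everything else may depend on $n$. We test
$$
H_0:\ R_t\equiv\mathcal E .
$$
Expectations under $H_0$ and under $R$ are denoted by $E_0$ and $E_R$.

The component $X^l$ is observed at nonrandom times $0=S^l_0<\dots<S^l_{M_l}=1$. Random times are considered in Section 3. Put $I^l_i=(S^l_{i-1},S^l_i]$, and let $\Delta^l_iX$ and $\Delta_i^lF$ be the increments of $X^l$ and $F$ over $I_i^l$. The vector of all observed increments is $\Delta X$.

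**Assumption (A1).** $d\to\infty$ and $d/n\to0$. For a known constant $c\in(0,1)$,
$$
c\le\sigma_l\le c^{-1},\qquad |\lambda_l|\vee|\mu^l_t|\le c^{-1},\qquad \sum_l\lambda_l\lambda_l^\top\ge cd\,\mathcal E .
$$

**Assumption (A2).** $M_l\le Cn$ and $\sum_i|I^l_i|^2\le C/n$ for all $l$, and
$$
\lim_{p\downarrow0}\limsup_{n\to\infty}\max_l n^{-1}\#\{i:S^l_i\le p\}=0 .
$$

**Assumption (A3).**
$$
\kappa_n:=\max_l\frac1n\sum_i\frac{E_0\big|\Delta^l_iF-E_0[\Delta^l_iF\mid\Delta X]\big|^2}{|I^l_i|}\to0 .
$$

Assumption (A3) says that most factor increments could be estimated consistently if the parameters were known. No rate is required. It is void for $r=0$, and Section 3 shows that it holds under Poisson sampling. We do not assume that any functional of the overlaps converges.

The local alternatives are described by the following condition, which places no restriction on the rank of $R_t-\mathcal E$.

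**Assumption (A4).** $\sup_t\max_{l\ne m}|\rho^{lm}_t|\le C(nd)^{-1/2}$.

Define block matrices $G$ and $\Gamma=\Gamma(R)$ by
$$
[G_{lm}]_{ij}=\frac{|I^l_i\cap I^m_j|}{|I^l_i|^{1/2}|I^m_j|^{1/2}},\qquad
[\Gamma_{lm}]_{ij}=\frac{1_{\{l\ne m\}}}{|I^l_i|^{1/2}|I^m_j|^{1/2}}\int_{I^l_i\cap I^m_j}\rho^{lm}_t\,dt .
$$
The testing problem is governed by the $d\times d$ matrix $K$ with entries
$$
K_{lm}=\|\Gamma_{lm}\|_F^2 .
$$
For constant $R$ and $l\ne m$, this equals $(\rho^{lm})^2\operatorname{tr}(G_{lm}G_{lm}^\top)$. The normalized limit of this trace is the constant $a^1_1$ of [17]. For a $d\times d$ matrix $A$, put
$$
v_q(A)=\sum_{k=2}^q\frac{\operatorname{tr}A^k}{2k}.
$$
Since $K$ has nonnegative entries and zero diagonal,
$$
v(K):=\lim_{q\to\infty}v_q(K)=\begin{cases}-\frac12\log\det(\mathcal E-K),&\|K\|<1,\\ \infty,&\|K\|\ge1.\end{cases}
$$

The test is specified by a number $p\in(0,1)$, an integer $q\ge2$ and a working alternative $R^\circ$ satisfying (A4). It is built in three steps.

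*Step 1: pilot estimators.* Let $t_l$ be the last observation time of $X^l$ in $[0,p]$. By (A2), $t_l\to p$ uniformly in $l$. Using only intervals contained in $[0,p]$, form the Hayashi–Yoshida matrix
$$
\mathrm{HY}_{lm}=\frac1{t_l\wedge t_m}\sum_{i,j}\Delta^l_iX\,\Delta^m_jX\,1_{\{I^l_i\cap I^m_j\ne\emptyset\}} .
$$
We apply the iterated principal factor method. Start from the $d\times r$ matrix $\hat\lambda=0$, with rows $\hat\lambda_l^\top$, and repeat the following $\lceil\log_2n\rceil$ times.

- Replace the diagonal of $\mathrm{HY}$ by $(|\hat\lambda_l|^2)_l$.
- Take a best Frobenius approximation of the form $bb^\top$, with $b\in\mathbb R^{d\times r}$.
- Project each row of $b$ onto the ball of radius $c^{-1}$, and call the result $\hat\lambda$.

With the original diagonal, let $\hat\sigma_l^2$ be the point of $[c^2,c^{-2}]$ nearest to $\mathrm{HY}_{ll}-|\hat\lambda_l|^2$.

*Step 2: simulated residuals.* Call an interval *retained* if it is contained in $(p,1]$. A superscript $(p)$ restricts a matrix to the retained intervals. Let $\hat Y$ be the vector of the retained values $\Delta^l_iX/(\hat\sigma_l|I^l_i|^{1/2})$, and put
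$$
\hat S=\mathcal E+\Big(\frac{\hat\lambda_l^\top\hat\lambda_m}{\hat\sigma_l\hat\sigma_m}G^{(p)}_{lm}\Big)_{l,m},\qquad
U=\hat S^{-1}\hat Y+(\mathcal E-\hat S^{-1})^{1/2}\zeta , \tag{2.2}
$$
where $\zeta$ is an independent standard normal vector. If the pilot estimators were exact and $\mu=0$, then under $H_0$ the vector $U$ would be a draw from the conditional law of the normalized increments of $B$ given $\hat Y$. It would therefore be exactly standard normal.

*Step 3: cycles.* Let $W=\Gamma^{(p)}(R^\circ)$ and $V_{lm}=\|W_{lm}\|_F^2$. Let $Q_l$ be the matrix $U_lU_l^\top$ with its diagonal set to zero. Define
$$
Z_k=Z_k(U;W)=\sum_{l_1,\dots,l_k\ \mathrm{distinct}}\operatorname{tr}\big(Q_{l_1}W_{l_1l_2}Q_{l_2}W_{l_2l_3}\cdots Q_{l_k}W_{l_kl_1}\big), \tag{2.3}
$$
and
$$
T_n=\frac1{\sqrt{v_q(V)}}\sum_{k=2}^q\frac{Z_k}{2k},\qquad \psi_n^{p,q}=1_{\{T_n>z_\alpha\}} .
$$

### 2.2 Asymptotic distribution of the test statistic

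Let $S$ be the matrix $\hat S$ computed with the true parameters, and put $H=\mathcal E-S^{-1}$. For the true correlation $R$, put $J_{lm}=\langle W_{lm},\Gamma^{(p)}_{lm}\rangle$. For $\varepsilon\in\{-1,1\}^d$, let $R^\varepsilon_t=(\varepsilon_l\varepsilon_m\rho^{lm}_t)$. Replacing $R$ by $R^\varepsilon$ changes neither $K$ nor $v_q(J)$.

**Theorem 2.1.** Assume (A1)–(A4) and $\liminf\|V\|_F>0$. If
$$
\operatorname{tr}(\Gamma^{(p)}H\Gamma^{(p)})=o(d), \tag{2.4}
$$
then, under $R$,
$$
T_n-\frac{v_q(J)}{\sqrt{v_q(V)}}\overset d\to\mathcal N(0,1).
$$
In particular, $T_n\overset d\to\mathcal N(0,1)$ under $H_0$. Moreover, for every $R$ satisfying (A4), condition (2.4) holds for $R^\varepsilon$ uniformly over a set of sign vectors whose proportion tends to one.

Condition (2.4) excludes alternatives that are aligned with the factors already in the model.

### 2.3 The power envelope and its attainment

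In the bivariate problem, invariance amounts to treating the correlations $\rho$ and $-\rho$ alike. In dimension $d$ we treat all the matrices $R^\varepsilon$ alike. With $\mu,\lambda,\sigma$ fixed, define the average power
$$
\bar E_R[\psi]=2^{-d}\sum_\varepsilon E_{R^\varepsilon}[\psi].
$$
If $r=0$, $\mu=0$ and $\psi$ is invariant under sign changes of the components, this is the power at $R$. In all cases, it bounds from above the minimum power over the matrices $R^\varepsilon$.

**Theorem 2.2.** Assume (A1), (A4) and $\max_lM_l\le Cn$. Let $\psi_n$ be tests that may depend on $\Delta X$, on the true $\mu,\lambda,\sigma$ and on the whole path of $F$. If $\limsup E_0[\psi_n]\le\alpha$, then
$$
\limsup_{n\to\infty}\Big\{\bar E_R[\psi_n]-\Phi\big(\sqrt{v(K)}-z_\alpha\big)\Big\}\le0 .
$$

**Theorem 2.3.** Assume (A1)–(A4) and $\liminf\|K\|_F>0$, and take $R^\circ=R$. For every $\eta>0$ there are $p$ and $q$ such that $E_0[\psi^{p,q}_n]\to\alpha$ and
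$$
\liminf_{n\to\infty}\Big\{\bar E_R[\psi^{p,q}_n]-\Phi\big(\sqrt{v(K)}-z_\alpha\big)\Big\}\ge-\eta .
$$
The same holds with $\eta=0$ for suitable sequences $p_n\to0$ and $q_n\to\infty$. Tests with $E_0[\psi_n]\to0$ and $\bar E_R[\psi_n]\to1$ exist if and only if $\liminf\|K\|\ge1$.

The matrix $K$ involves neither the number of factors nor their loadings. Thus, to first order, observing the factors would not help.

**Remark 2.4.** The condition $d/n\to0$ in Theorem 2.2 is sharp. Take $r=0$, $\mu=0$, $\sigma_l=1$, a common grid with $n$ equal intervals, and $d\sim\gamma n$ for any $\gamma\in(0,1]$. For $l\ne m$, let $\rho^{lm}_t=-1/(d-1)$ on the first $\lfloor d/4\rfloor$ intervals and zero afterwards. Then (A4) holds and $\|K\|\to1/4$. However, the event that $\sum_l\varepsilon_l\Delta^l_1X=0$ for some $\varepsilon$ has probability one under every $R^\varepsilon$ and probability zero under $H_0$.

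### 2.4 Fast computation of $Z_k$

The sum (2.3) has about $d^k$ terms. It can be evaluated by color coding [2], as was done for community detection in [12]. Choose a coloring $\chi:\{1,\dots,d\}\to\{1,\dots,k\}$ uniformly at random. Let $Q^{[j]}$ be block diagonal with blocks $Q_l1_{\{\chi(l)=j\}}$, and put
$$
Z_k^\chi=k^k\operatorname{tr}\big(Q^{[1]}WQ^{[2]}W\cdots Q^{[k]}W\big).
$$
Indices of different colors are distinct, so the mean of $Z^\chi_k$ over $\chi$ is $Z_k$. By Proposition 4.1 and Lemma 4.3, the second moment of $Z_k^\chi$ given the pilot data is bounded in probability. The average over $\lceil\log n\rceil$ independent colorings therefore differs from $Z_k$ by $o_P(1)$, and it can replace $Z_k$ in all our theorems. The whole test then needs $O(q^2\log n)$ products and spectral decompositions of matrices of order $O(nd)$.

## 3 Poisson sampling and the number of factors

Suppose that $X^l$ is observed at $0$, at $1$ and at the points of a Poisson process of intensity $n\nu_l$, where $c\le\nu_l\le c^{-1}$. These processes are independent of each other and of $(F,B)$. Define
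$$
a(\nu,\nu')=\frac23\Big\{\nu+\nu'-\frac{\nu'^2}{\nu}\log\Big(1+\frac\nu{\nu'}\Big)-\frac{\nu^2}{\nu'}\log\Big(1+\frac{\nu'}\nu\Big)\Big\}. \tag{3.1}
$$

**Theorem 3.1.** Assume (A1). Then (A2) and (A3) hold, with nonrandom bounds, on events whose probabilities tend to one. If $R$ is constant in time and satisfies (A4), then
$$
\sum_{l\ne m}\big(K_{lm}-n\,a(\nu_l,\nu_m)(\rho^{lm})^2\big)^2\overset P\to0 .
$$

Now let $\nu_l=1$ for all $l$, and put
$$
a_*=a(1,1)=\tfrac43(1-\log2)\approx0.409 .
$$
One additional factor corresponds to $\rho^{lm}=\beta_l\beta_m$ for $l\ne m$. Fix $b\ge1$ and a sequence $\theta_n>0$ such that
$$
a_*n\theta_n^2/d\to\tau\in(0,\infty).
$$
Let $\Pi$ be the orthogonal projection of $\mathbb R^d$ onto the column space of the matrix with rows $\lambda_l^\top/\sigma_l$. Let $\mathcal A_n$ be the set of all $(\mu,\lambda,\sigma,\beta)$ that satisfy (A1) and
$$
|\beta|^2\ge\theta_n,\qquad \max_l\beta_l^2\le b\theta_n/d,\qquad |\Pi\beta|^2\le\theta_n/\sqrt d .
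$$
The last condition says that the new factor is nearly orthogonal to the old ones. Put
$$
\pi(\tau)=\begin{cases}\Phi\Big(\sqrt{-\frac12\log(1-\tau)-\frac\tau2}-z_\alpha\Big),&\tau<1,\\ 1,&\tau\ge1.\end{cases}
$$

**Theorem 3.2.** Let $d\to\infty$ and $d/n\to0$.

1. If $\psi_n$ has asymptotic level $\alpha$ uniformly over the parameters satisfying (A1), then $\limsup_n\inf_{\mathcal A_n}E[\psi_n]\le\pi(\tau)$.
2. Let all off-diagonal entries of $R^\circ$ equal $\theta_n/d$. For every $\eta>0$ there are $p$ and $q$ such that $\psi_n^{p,q}$ has asymptotic level $\alpha$ uniformly and $\liminf_n\inf_{\mathcal A_n}E[\psi^{p,q}_n]\ge\pi(\tau)-\eta$.

The test in part 2 does not use $\mu,\lambda,\sigma$ or $\beta$. The function $\pi$ is the envelope found in [19] for synchronous data with unknown scale and no other factors, where $\tau=\lim n\theta_n^2/d$. Nonsynchronicity and latent factors together thus act exactly as a reduction of the sample size from $n$ to $a_*n$. The detection threshold is
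$$
|\beta|^2=\sqrt{d/(a_*n)}\approx1.563\sqrt{d/n}.
$$

## 4 Proofs of the Main Results

### 4.1 Preparations

Throughout this section, $d\to\infty$, $d/n\to0$, and blocks have $O(n)$ rows and columns. Call a symmetric block matrix $A$ *admissible* if $A_{ll}=0$ and $\|A_{lm}\|\le C(nd)^{-1/2}$. An admissible matrix satisfies
$$
\|A_{lm}\|_F\le Cd^{-1/2},\quad \|A\|_F^2\le Cd,\quad \|A\|\le C\sqrt{d/n},\quad \|(A^2)_{lm}\|\le C/n . \tag{4.1}
$$
For each $l$, the functions $|I_i^l|^{-1/2}1_{I^l_i}$ are orthonormal in $L^2[0,1]$. Hence $\|\Gamma_{lm}\|\le\sup_t|\rho_t^{lm}|$, and $\Gamma$, $\Gamma^{(p)}$ and $W$ are admissible under (A4).

**Proposition 4.1.** Let $W$ and $\Gamma$ be admissible. Let $U\sim\mathcal N(\xi,\mathcal E+\Gamma+\Xi)$, where
$$
|\xi|^2=O(d),\qquad\|\Xi\|_F^2=o(d).
$$
Put $J_{lm}=\langle W_{lm},\Gamma_{lm}\rangle$ and $V_{lm}=\|W_{lm}\|_F^2$. Suppose that $\operatorname{tr}J^k\to j_k$ and $\operatorname{tr}V^k\to w_k$ for $2\le k\le q$. Then $Z_2,\dots,Z_q$ converge jointly in law to independent variables with laws $\mathcal N(j_k,2kw_k)$. Moreover, the second moments of $Z_k^\chi$ are bounded uniformly in $n$ and $\chi$.

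*Proof.* We show that all mixed moments converge.

*Step 1: expansion into diagrams.* Fix $k_1,\dots,k_s$ and draw disjoint cycles of these lengths. A cycle of length two has two parallel edges. Let $e=k_1+\dots+k_s$ be the number of edges, which is also the number of vertices.

The product $Z_{k_1}\cdots Z_{k_s}$ is a sum over labelings of the vertices by $\{1,\dots,d\}$ that are injective on each cycle. An edge with labels $l,m$ carries $W_{lm}$. A vertex with label $l$ carries $Q_l$. We call the two matrix indices of $Q_l$ the *slots* of the vertex. Each slot is attached to one of the two incident edges.

If $\Theta$ is a diagonal matrix of independent fair signs, then
$$
Q_l=(U_lU_l^\top-\mathcal E)-E_\Theta\big[\Theta(U_lU_l^\top-\mathcal E)\Theta\big].
$$
Expand accordingly, and call a vertex *marked* if the second term is chosen there. Each marked vertex has its own independent $\Theta$. These matrices affect none of the norms below.

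By Wick's formula, the expectation is a sum over partial pairings of the slots. An unpaired slot with label $l$ carries $\xi_l$. A pair carries the corresponding block of $\mathcal E$, $\Gamma$ or $\Xi$. An $\mathcal E$-pair requires equal labels, and a $\Gamma$-pair requires different labels. Since $\mathcal E$ has been subtracted at each vertex, a *self-pair*, formed by the two slots of one vertex, can only carry $\Xi$.

A *diagram* consists of the marks, the pairing with the type of each pair, and the partition of the vertices into *classes* of equal label. The number of diagrams does not depend on $n$. The edges and pairs of a diagram join into closed *loops* and open *chains*, each chain ending in two unpaired slots. For given labels and given matrices $\Theta$, the value of the diagram is, up to sign, a product of one trace for each loop and one bilinear form for each chain. We bound a trace by the Frobenius norms of two of its factors times the operator norms of the others.

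*Step 2: diagrams containing $\xi$ or $\Xi$ are negligible.* Suppose there are $u$ self-pairs and $h$ chains. Give each pair that is not an $\mathcal E$-pair a weight equal to the Frobenius norm of its block. Give each unpaired slot the weight $|\xi_l|$. We claim that
$$
|\text{value}|\le Cd^{-e/2}n^{-(u+h)/2}\prod(\text{weights}). \tag{4.2}
$$
Every edge contributes $Cd^{-1/2}$, and a further $n^{-1/2}$ if it is bounded in operator norm. There are four cases.

- A chain with $u'$ self-pairs has at least $u'+1$ edges, and all of them are bounded in operator norm.
- In a loop with at least two weighted pairs, all edges are bounded in operator norm. There are at least as many edges as self-pairs.
- In a loop with one weighted pair, all edges but one are bounded in operator norm. If the pair is a self-pair, the loop has at least two edges.
- A loop without weighted pairs has at least two edges, because each edge changes the label.

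This proves (4.2).

We now sum over the labels, with one variable for each class. If every variable occurs in at least two of finitely many nonnegative functions $f$, then
$$
\sum\prod f\le\prod\|f\|_{\ell^2}. \tag{4.3}
$$
This follows by summing out one variable at a time with the Cauchy–Schwarz inequality. Every weight is a function of one or two variables with $\ell^2$-norm $O(\sqrt d)$. The norm is $o(\sqrt d)$ for a $\Xi$-pair.

Consider a class with $g$ vertices, $i$ unpaired slots and $j$ slots in weighted pairs. Its other slots form $\mathcal E$-pairs among themselves, so $i+j$ is even and at most $2g$. To apply (4.3), supply the class with the least number $b\in\{0,1,2\}$ of constant functions $1$ that makes it occur at least twice. Each of these has norm $\sqrt d$. Since $\sum i=2h$, the total exponent of $d$ is
$$
\frac h2+\sum_{\text{classes}}\Big(\frac{i+j}4+\frac b2-\frac g2\Big).
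$$
If $b=0$, the summand is nonpositive. If $b=2$, then $i+j=0$, which forces $g\ge2$, and the summand is again nonpositive. If $b=1$, the only weight involving the class is a pair within it, and the summand is $1-g/2$. This is positive only when $g=1$, and the pair is then a self-pair.

The exponent is therefore at most $(u+h)/2$. The sum of the absolute values over all labels is $O((d/n)^{(u+h)/2})$, with a further factor $o(1)$ if $\Xi$ occurs. Thus every diagram is bounded, and those containing $\xi$ or $\Xi$ tend to zero. The bound remains valid if the labels are restricted, which gives the assertion on $Z_k^\chi$.

*Step 3: the remaining diagrams.* Now all slots lie in $\mathcal E$-pairs or $\Gamma$-pairs. Every loop contains at least two blocks of $W$ or $\Gamma$. Each block contributes $Cd^{-1/2}$, and a loop with more than two blocks gains a factor $n^{-1/2}$.

After summation over its label, a class contributes $d^{1-g/2-j/4}$. If $g=1$, then $j=2$. The exponent is thus nonpositive, and it vanishes only for $(g,j)=(1,2)$ and $(g,j)=(2,0)$.

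In a diagram that does not tend to zero, every class is therefore of one of these two kinds, and every loop has one of two forms:

- a single edge closed by a $\Gamma$-pair, both of whose endpoints form classes of size one;
- two edges of different cycles joined by two $\mathcal E$-pairs, whose endpoints lie in classes of size two.

In particular, the two slots of a vertex lie in different loops. Suppose a vertex is marked, with matrix $\Theta$. One of its loops has value $\operatorname{tr}(\Theta A)$, where $A$ does not involve $\Theta$ and $\|A\|_F\le Cn^{-1/2}d^{-1}$. Since $E_\Theta|\operatorname{tr}(\Theta A)|\le\|A\|_F$, the diagram gains a factor $n^{-1/2}$. We may thus assume that there are no marks. The two kinds of loops then have values $J_{lm}$ and $V_{lm}$.

Adjacent edges lie in loops of the same kind, so each cycle is entirely of one kind. A cycle of the second kind is mapped isomorphically onto another cycle by the $\mathcal E$-pairs. There are $2k$ isomorphisms between two cycles of length $k$, also for $k=2$.

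The entries of $J$ and $V$ are $O(1/d)$, and there are as many loops as classes. Dropping the requirement that different classes have different labels therefore causes an error $O(1/d)$. Hence the limit of $E[Z_{k_1}\cdots Z_{k_s}]$ is a sum over partial matchings of cycles of equal length. A matched pair of length $k$ contributes $2kw_k$, and an unmatched cycle contributes $j_k$. These are the moments of the stated normal law. ∎

### 4.2 Proof of Theorem 2.1

Constants in this subsection may depend on $p$. Let $\lambda$ be the $d\times r$ matrix with rows $\lambda_l^\top$.

**Lemma 4.2.** Under (A1), (A2) and (A4),
$$
\delta_n^2:=\min_O\|\hat\lambda-\lambda O\|_F^2+\sum_l(\hat\sigma_l-\sigma_l)^2=O_P(d/n),
$$
where $O$ ranges over the $r\times r$ orthogonal matrices.

*Proof.* We have $(t_l\wedge t_m)\mathrm{HY}_{lm}=y_l^\top Ay_m$, where
$$
y_{l,i}=\frac{\Delta_i^lX}{|I_i^l|^{1/2}},\qquad A_{ij}=|I^l_i|^{1/2}|I^m_j|^{1/2}1_{\{I_i^l\cap I_j^m\ne\emptyset\}} .
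$$
The intervals of one component that meet a given interval $I$ and are not longer than $I$ have total length at most $3|I|$. Hence
$$
\|A\|_F^2\le3\sum_i|I_i^l|^2+3\sum_j|I^m_j|^2\le C/n .
$$
The Gaussian vector $(y_l,y_m)$ has a mean of bounded norm and a covariance matrix of bounded operator norm. So the variance of $y_l^\top Ay_m$ is $O(1/n)$, and the drift contributes $O(n^{-1/2})$ to its mean. Together with (A4), this gives
$$
E\big(\mathrm{HY}_{lm}-\lambda_l^\top\lambda_m-\sigma_l^21_{\{l=m\}}\big)^2\le C/n . \tag{4.4}
$$

For $b\in\mathbb R^{d\times r}$, choose $O$ so that $b^\top\lambda O$ is symmetric and nonnegative definite, and put $b_\pm=b\pm\lambda O$. Then $b_+^\top b_-$ is symmetric and $b_+^\top b_+\ge cd\,\mathcal E$. This yields the standard inequality
$$
\|bb^\top-\lambda\lambda^\top\|_F^2=\tfrac12\|b_+b_-^\top\|_F^2+\tfrac12\operatorname{tr}\big((b_+^\top b_-)^2\big)\ge\tfrac{cd}2\|b-\lambda O\|_F^2 . \tag{4.5}
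$$

Let $x_j$ be the value of $\min_O\|\hat\lambda-\lambda O\|_F$ after $j$ iterations. Let $\omega$ be the Frobenius norm of the off-diagonal part of $\mathrm{HY}-\lambda\lambda^\top$. By (4.4), $\omega=O_P(d/\sqrt n)$.

The matrix approximated in the next iteration is within $\omega+2x_j/c$ of $\lambda\lambda^\top$. Its best approximation is within twice that distance of $\lambda\lambda^\top$. Projecting the rows does not increase the distance to $\lambda O$. By (4.5),
$$
x_{j+1}\le Cd^{-1/2}(\omega+x_j)\le Cd^{-1/2}\omega+x_j/2
$$
for large $d$. As $x_0\le\sqrt d/c$, the final error is $O_P(\sqrt{d/n})$. The bound for $\hat\sigma$ follows from this and from (4.4) with $l=m$. ∎

We condition on the paths of $F$ and $B$ up to time $p$, which are independent of the retained increments. Replacing $\lambda$ by $\lambda O$ changes neither the law of these increments nor $S$ nor $\kappa_n$. We may therefore take $O=\mathcal E$. For the rest of this subsection, we write $\Gamma$ for $\Gamma^{(p)}$.

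For $u=(u_l)_l\in(\mathbb R^s)^d$, define an operator $L(u)$ on $L^2([0,1];\mathbb R^s)$ by
$$
(L(u)f)_{l,i}=|I^l_i|^{-1/2}\int_{I^l_i}u_l^\top f_t\,dt ,
$$
where $I^l_i$ ranges over the retained intervals. Then
$$
\|L(u)\|\le|u|,\qquad \|L(u)\|_F^2\le Cn|u|^2 . \tag{4.6}
$$
Put $\Lambda=L((\lambda_l/\sigma_l)_l)$ and $\Omega=(\mathcal E+\Lambda^\top\Lambda)^{-1}$. Then $S=\mathcal E+\Lambda\Lambda^\top$ and $H=\Lambda\Omega\Lambda^\top$. Under $H_0$, the conditional variance of $\int f^\top dF$ given the retained increments is $\langle f,\Omega f\rangle$.

Fix $l$ and consider the standard normal vector $(\Delta^l_iF/|I^l_i|^{1/2})_i$ over the retained intervals. Its conditional covariance given the retained increments does not change if we also condition on the observed increments inside $[0,p]$. At most $d$ observed increments remain, namely those that straddle $p$. Conditioning on them lowers the covariance by a matrix of rank at most $d$ and norm at most one. Hence, for $u\in(\mathbb R^r)^d$,
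$$
\operatorname{tr}\big(L(u)\Omega L(u)^\top\big)\le n\kappa_n'|u|^2,\qquad \kappa'_n:=\kappa_n+d/n\to0 . \tag{4.7}
$$
In particular, $\operatorname{tr}H_{ll}\le Cn\kappa_n'$.

**Lemma 4.3.** Assume (A1)–(A4) and (2.4). Let $D$ be block diagonal with blocks $(\sigma_l/\hat\sigma_l)\mathcal E$. Conditionally on the paths up to time $p$,
$$
D^{-1}U\sim\mathcal N(\xi,\mathcal E+\Gamma+\Xi),\qquad|\xi|^2\le Cd,\qquad\|\Xi\|_F^2=o_P(d).
$$

*Proof.* The bound on the mean follows from $|\mu^l_t|\le c^{-1}$ and $\|\hat S^{-1}\|\le1$. Put
$$
\hat\Lambda=L\big((\hat\lambda_l/\hat\sigma_l)_l\big),\qquad\Psi=L\big(((\lambda_l-\hat\lambda_l)/\hat\sigma_l)_l\big),
$$
and define $\hat\Omega$ and $\hat H$ from $\hat\Lambda$ in the same way as $\Omega$ and $H$. The conditional covariance of $\hat Y$ is $(\hat\Lambda+\Psi)(\hat\Lambda+\Psi)^\top+D(\mathcal E+\Gamma)D$. By (2.2),
$$
\operatorname{Cov}(U)=\mathcal E+\hat S^{-1}\Big\{(D^2-\mathcal E)+\Gamma+(D\Gamma D-\Gamma)+\Psi\Psi^\top+\Psi\hat\Lambda^\top+\hat\Lambda\Psi^\top\Big\}\hat S^{-1}. \tag{4.8}
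$$

By Lemma 4.2, $\delta_n=o_P(1)$ and $n\delta_n^2=O_P(d)$. We have $\|D-\mathcal E\|\le C\delta_n$, and (4.6) gives $\|\hat\Lambda-\Lambda\|\le C\delta_n$. With probability tending to one, it follows that $\mathcal E+\Lambda^\top\Lambda\le2(\mathcal E+\hat\Lambda^\top\hat\Lambda)$. On this event,
$$
\hat\Omega\le2\Omega,\qquad \hat H\le2\hat\Lambda\Omega\hat\Lambda^\top\le4H+C\delta_n^2\mathcal E .
$$
Since $\hat S^{-1}=\mathcal E-\hat H$ and $0\le\hat H\le\mathcal E$, every symmetric $A$ satisfies
$$
\|\hat S^{-1}A\hat S^{-1}-A\|_F^2\le4\|\hat HA\|_F^2\le16\operatorname{tr}(AHA)+C\delta_n^2\|A\|_F^2 . \tag{4.9}
$$

For $A=D^2-\mathcal E$, we have $\|A\|_F^2\le Cn\delta_n^2$ and $\operatorname{tr}(AHA)\le Cn\kappa'_n\delta_n^2$. For $A=\Gamma$, we have (4.1) and (2.4). In both cases the right-hand side of (4.9) is $o_P(d)$.

The other terms of (4.8) are controlled by
$$
\|D\Gamma D-\Gamma\|_F^2\le C\delta_n^2d,\qquad \|\Psi\Psi^\top\|_F^2\le\|\Psi\|^2\|\Psi\|_F^2\le Cn\delta_n^4 ,
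$$
and, using $\hat\Lambda^\top\hat S^{-1}=\hat\Omega\hat\Lambda^\top$ and (4.7),
$$
\|\Psi\hat\Lambda^\top\hat S^{-1}\|_F^2=\operatorname{tr}\big(\Psi\hat\Omega(\mathcal E-\hat\Omega)\Psi^\top\big)\le2\operatorname{tr}(\Psi\Omega\Psi^\top)\le Cn\kappa_n'\delta_n^2 .
$$
All three bounds are $o_P(d)$. Thus $\|\operatorname{Cov}(U)-D^2-\Gamma\|_F^2=o_P(d)$. Multiplying by $D^{-1}$ on both sides and using $\|D^{-1}\Gamma D^{-1}-\Gamma\|_F^2\le C\delta_n^2d$ completes the proof. ∎

**Proof of Theorem 2.1.** We have $Z_k(U;W)=Z_k(D^{-1}U;DWD)$. The blocks of $DWD$ are those of $W$ multiplied by scalars that tend to one uniformly in probability. The entries of $J$ and $V$ are $O(1/d)$, so these scalars change $\operatorname{tr}J^k$ and $\operatorname{tr}V^k$ by $o_P(1)$. By passing to subsequences, we may assume that these traces converge.

By Lemma 4.3, the hypotheses of Proposition 4.1 hold with nonrandom bounds for the conditional law, on events whose probabilities tend to one. Therefore $\sum_{k\le q}Z_k/(2k)$ is asymptotically normal with mean $v_q(J)$ and variance $v_q(V)$. Since $v_q(V)\ge\|V\|_F^2/4$, the first assertion follows.

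Let $D_\varepsilon$ be block diagonal with blocks $\varepsilon_l\mathcal E$, so that $\Gamma(R^\varepsilon)=D_\varepsilon\Gamma D_\varepsilon$. By (4.1) and (4.7),
$$
2^{-d}\sum_\varepsilon\operatorname{tr}(HD_\varepsilon\Gamma^2D_\varepsilon)=\sum_l\operatorname{tr}\big(H_{ll}(\Gamma^2)_{ll}\big)\le C\kappa_n'd .
$$
By Markov's inequality, the trace in (2.4) is at most $\sqrt{\kappa'_n}\,d$ for all but a proportion $C\sqrt{\kappa_n'}$ of the sign vectors. ∎

### 4.3 Proofs of Theorems 2.2 and 2.3

By (4.1), $\|K\|_F\le C$. We shall use the bounds
$$
0\le\operatorname{tr}K^k\le C\|K\|^{k-2}\quad(k\ge2),\qquad\operatorname{tr}K^{2j}\ge\|K\|^{2j}. \tag{4.10}
$$
They show that $v(K)\to\infty$ if $\liminf\|K\|\ge1$.

**Proof of Theorem 2.2.** By passing to a subsequence, we may assume that $\|K\|$ and all the traces $\operatorname{tr}K^k$ converge. If $\lim\|K\|\ge1$, there is nothing to prove. Otherwise, by (4.10), $v_q(K)\to\bar v_q$ and $v(K)\to\bar v=\lim_q\bar v_q<\infty$.

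For known parameters, observing $(F,\Delta X)$ is equivalent to observing $F$ and the vector $Y$ of normalized increments of $B$. These are independent, and $Y\sim\mathcal N(0,\mathcal E+D_\varepsilon\Gamma D_\varepsilon)$ under $R^\varepsilon$. Let $\mathcal L_n$ be the likelihood ratio of the uniform mixture of these laws with respect to $\mathcal N(0,\mathcal E)$. It exists for large $n$ because $\|\Gamma\|\to0$.

For symmetric $A,A'$ of small norm, Gaussian integration shows that the product of the likelihood ratios of $\mathcal N(0,\mathcal E+A)$ and $\mathcal N(0,\mathcal E+A')$ has null expectation $\det(\mathcal E-AA')^{-1/2}$. Consequently,
$$
E_0[\mathcal L_n^2]=2^{-d}\sum_\varepsilon\det(\mathcal E-A_\varepsilon)^{-1/2},\qquad A_\varepsilon=\Gamma D_\varepsilon\Gamma D_\varepsilon .
$$
For $\|A\|\le1/2$, the logarithmic series gives $-\log\det(\mathcal E-A)\le\operatorname{tr}A+\|A\|_F^2$. Moreover,
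$$
\operatorname{tr}A_\varepsilon=\varepsilon^\top K\varepsilon,\qquad\|A_\varepsilon\|_F^2=\varepsilon^\top K'\varepsilon,\qquad K'_{lm}:=\|(\Gamma^2)_{lm}\|_F^2\le C/n .
$$
Both $\operatorname{tr}K'$ and $\|K'\|_F$ are $O(d/n)$.

The entries of $K+K'$ are nonnegative, and every mixed moment of independent fair signs is at most the corresponding moment of a standard normal vector $g$. Expanding the exponential, we obtain
$$
E_0[\mathcal L_n^2]\le E\exp\big(\tfrac12g^\top(K+K')g\big)=\det(\mathcal E-K-K')^{-1/2}\to e^{\bar v}. \tag{4.11}
$$

Next, put
$$
N_{n,q}=\sum_{k=2}^q\frac{Z_k(Y;\Gamma)}{2k}-\frac{\bar v_q}2 .
$$
This statistic is unchanged when $Y$ is replaced by $D_\varepsilon Y$, so it has the same law under every $R^\varepsilon$. By Proposition 4.1, it converges in law to $\mathcal N(-\bar v_q/2,\bar v_q)$ under $H_0$, and to $\mathcal N(\bar v_q/2,\bar v_q)$ under the mixture. For $f_n=e^{N_{n,q}}\wedge M$,
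$$
E_0[(\mathcal L_n-f_n)^2]=E_0[\mathcal L_n^2]-2\bar E_R[f_n]+E_0[f_n^2].
$$
As $n\to\infty$ and then $M\to\infty$, each of the last two expectations tends to $e^{\bar v_q}$. By (4.11),
$$
\limsup_{M\to\infty}\limsup_{n\to\infty}E_0[(\mathcal L_n-f_n)^2]\le e^{\bar v}-e^{\bar v_q}.
$$
Letting $q\to\infty$ shows that $\log\mathcal L_n\overset d\to\mathcal N(-\bar v/2,\bar v)$ under $H_0$.

For any $x>0$,
$$
\bar E_R[\psi_n]\le xE_0[\psi_n]+E_0[(\mathcal L_n-x)_+]. \tag{4.12}
$$
Take $x=\exp(z_\alpha\sqrt{\bar v}-\bar v/2)$. By (4.11), $\mathcal L_n$ is uniformly integrable, so the last term tends to $\Phi(\sqrt{\bar v}-z_\alpha)-x\alpha$. The assertion follows. ∎

**Proof of Theorem 2.3.** With $R^\circ=R$ we have $J=V$. Deleting a row or a column of $\Gamma_{lm}$ lowers $\|\Gamma_{lm}\|_F^2$ by at most $C/(nd)$. By (A2),
$$
\lim_{p\downarrow0}\limsup_{n\to\infty}\|K-V\|_F=0 . \tag{4.13}
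$$
So Theorem 2.1 applies for small $p$. It applies along every sequence of sign vectors taken from the sets in its last assertion, and hence uniformly over these sets. We obtain
$$
E_0[\psi^{p,q}_n]\to\alpha,\qquad\bar E_R[\psi^{p,q}_n]-\Phi\big(\sqrt{v_q(V)}-z_\alpha\big)\to0 .
$$

Furthermore, $\Phi(\sqrt{v_q(K)}-z_\alpha)$ tends to $\Phi(\sqrt{v(K)}-z_\alpha)$ as $q\to\infty$, uniformly in $n$. To see this, fix $\delta>0$. If $\|K\|\le1-\delta$, the tail of the series is uniformly small by (4.10). If $\|K\|>1-\delta$, then
$$
v_q(K)\ge\sum_{1\le j\le q/2}\frac{(1-\delta)^{2j}}{4j},
$$
which is arbitrarily large for small $\delta$ and large $q$.

Choosing first $q$ and then, by (4.13), $p$ proves the first assertion. A diagonal choice gives the second. If $\liminf\|K\|\ge1$, the envelope tends to one for every $\alpha$, and a further diagonal choice with $\alpha\to0$ gives a consistent test. If $\liminf\|K\|<1$, then $v(K)$ is bounded along a subsequence, and Theorem 2.2 rules out such a test. ∎

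### 4.4 Proofs of Theorems 3.1 and 3.2

For fixed $p$ and $\eta$, each of the bounds
$$
M_l\le Cn,\quad \sum_i|I^l_i|^2\le\frac Cn,\quad \#\{i:S_i^l\le p\}\le Cpn,\quad\#\Big\{i:|I^l_i|<\frac{\sqrt\eta}n\Big\}\le C\sqrt\eta\,n \tag{4.14}
$$
fails with probability $O(1/n)$, for a constant $C$ that does not depend on $p$ or $\eta$. This follows from Chebyshev's inequality, applied to Poisson counts and to sums over the first $Cn$ exponential spacings. Since $d/n\to0$, the bounds hold for all $l$ simultaneously with probability tending to one. A diagonal choice over $p$ gives (A2).

For $\mathcal D\subset\{1,\dots,d\}$, define $\kappa_n(\mathcal D)$ like $\kappa_n$, but condition only on the increments of the components in $\mathcal D$. The maximum is still taken over all $l$.

**Lemma 4.4.** If $\mathcal D$ is nonrandom and $\sum_{m\in\mathcal D}\lambda_m\lambda_m^\top\ge(cd/3)\mathcal E$, then $\kappa_n(\mathcal D)\overset P\to0$.

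*Proof.* Let $1/\eta\ge4$ be an integer, and divide $[0,1]$ into cells of length $\eta/n$. For two distinct cells, let $\mathcal S$ be the set of $m\in\mathcal D$ that have a Poisson point in both. The events $\{m\in\mathcal S\}$ are independent, and their probabilities lie between two constant multiples of $\eta^2$.

Call the pair of cells *good* if
$$
\#\mathcal S\le C_1\eta^2d,\qquad\sum_{m\in\mathcal S}\lambda_m\lambda_m^\top\ge C_1^{-1}\eta^2d\,\mathcal E .
$$
For a large $C_1$ that does not depend on $\eta$, Chebyshev's inequality shows that each pair is good with probability tending to one, uniformly over pairs. For fixed $\eta$ there are $O(n)$ pairs at distance at most $1/(\eta n)$. Only $o_P(n)$ of them fail to be good.

Let $I=I_i^l$ satisfy $\sqrt\eta/n\le|I|\le1/(\eta n)$. Its endpoints lie in distinct cells, and different intervals of the same component give different pairs of cells. Suppose that the pair is good. For each $m\in\mathcal S$, choose an observation time in each of the two cells, take the increment of $X^m$ between them, and subtract its mean.

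Under $H_0$, this quantity is $\lambda_m^\top\Delta_i^lF$ plus two errors. The first comes from the mismatch of the endpoints and has variance at most $C\eta/n$. The second is an increment of $\sigma_mB^m$. It has variance at most $C|I|$ and is independent over $m$. The least squares regression of these quantities on $(\lambda_m)_{m\in\mathcal S}$ therefore estimates $\Delta_i^lF$ with mean squared error at most
$$
\frac{C\eta}n+\frac{C|I|}{\eta^2d}\le C|I|\Big(\sqrt\eta+\frac1{\eta^2d}\Big),
$$
where $C$ does not depend on $\eta$. The conditional expectation does at least as well.

Every other interval contributes at most $r$ to the sum defining $\kappa_n(\mathcal D)$. For each component, at most $\eta n$ intervals are too long, at most $C\sqrt\eta\,n$ are too short by (4.14), and $o_P(n)$ give pairs that are not good. These bounds are uniform in $l$. Hence $\kappa_n(\mathcal D)\le C\sqrt\eta+o_P(1)$, and $\eta$ is arbitrary. ∎

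**Proof of Theorem 3.1.** Lemma 4.4 with $\mathcal D=\{1,\dots,d\}$ gives (A3).

For $l\ne m$, $\|G_{lm}\|_F^2$ is the trace of the product of the orthogonal projections onto the step functions of the two partitions. Adding a point to one partition adds a projection of rank one, and so changes this trace by at most one. The Poincaré inequality for Poisson processes [15, Chapter 18] bounds the variance of a square integrable functional by the expected squared effect of adding a point, integrated against the intensity measure. Hence
$$
\operatorname{Var}\|G_{lm}\|_F^2\le Cn .
$$

To compute the mean, rescale time by $n$ and extend both processes to the whole line. The squared entries in any row or column of an overlap matrix sum to at most one. The intervals at the boundary thus contribute $O(1)$. Write $\nu=\nu_l$ and $\nu'=\nu_m$. The left endpoints and lengths of the intervals of the first process have intensity $\nu^2e^{-\nu x}\,ds\,dx$, and similarly for the second. Also,
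$$
\frac1{xy}\int_{\mathbb R}\big|[0,x]\cap[s,s+y]\big|^2ds=x\wedge y-\frac{(x\wedge y)^2}{3(x\vee y)} .
$$
By independence, $n^{-1}E\|G_{lm}\|_F^2$ equals, up to $O(1/n)$,
$$
\nu^2\nu'^2\int_0^\infty\!\!\int_0^\infty\Big(x\wedge y-\frac{(x\wedge y)^2}{3(x\vee y)}\Big)e^{-\nu x-\nu'y}\,dx\,dy
=2\nu^2\nu'^2\int_0^1\Big(u-\frac{u^2}3\Big)\Big\{\frac1{(\nu u+\nu')^3}+\frac1{(\nu'u+\nu)^3}\Big\}du .
$$
This equals (3.1), because
$$
\int_0^1\frac{u\,du}{(\nu u+\nu')^3}=\frac1{2\nu'(\nu+\nu')^2},\qquad
\int_0^1\frac{u^2\,du}{(\nu u+\nu')^3}=\frac1{\nu^3}\Big\{\log\Big(1+\frac\nu{\nu'}\Big)-\frac{\nu(3\nu+2\nu')}{2(\nu+\nu')^2}\Big\}.
$$
We have shown that
$$
E\big(\|G_{lm}\|_F^2-n\,a(\nu_l,\nu_m)\big)^2\le Cn . \tag{4.15}
$$
By (A4), the sum in the theorem has expectation $O(1/n)$. ∎

**Proof of Theorem 3.2.** *Part 1.* Fix $\mu,\lambda,\sigma$ satisfying (A1), and let $\beta=\sqrt{\theta_n/d}\,\varepsilon$ with $\varepsilon$ uniform. Since $E|\Pi\beta|^2=r\theta_n/d$, the parameter lies in $\mathcal A_n$ with probability at least $1-r/\sqrt d$. The minimum power is thus at most the average power plus $o(1)$.

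By Theorem 3.1, $\|K\|\to\tau$ and $\operatorname{tr}K^k\to\tau^k$ for $k\ge2$, in probability. For $\tau<1$,
$$
\sum_{k\ge2}\frac{\tau^k}{2k}=-\frac12\log(1-\tau)-\frac\tau2 .
$$
Apply the proof of Theorem 2.2 given the observation times, and take the expectation of (4.12) over these times. The last term of (4.12) is at most one and converges in probability, so the bound follows. For $\tau\ge1$ it is trivial.

*Part 2.* It suffices to consider an arbitrary sequence of parameters. The level follows from Theorems 2.1 and 3.1. For a sequence in $\mathcal A_n$, (A4) holds. We verify (2.4) in probability.

The matrix $\Gamma^{(p)}$ differs from $L(\beta)L(\beta)^\top$ by a diagonal matrix of squared Frobenius norm at most $Cn\sum_l\beta_l^4=O(1)$. Also $\|L(\beta)\|^2\le b\theta_n$ and $n\theta_n^2=O(d)$. It is therefore enough to prove
$$
\|H^{1/2}L(\beta)\|_F^2=\|\Omega^{1/2}\Lambda^\top L(\beta)\|_F^2=o_P(n\theta_n). \tag{4.16}
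$$
By (4.6), $\|L(\Pi\beta)\|_F^2\le Cn\theta_n/\sqrt d$. In (4.16) we may thus replace $\beta$ by $\beta'=\beta-\Pi\beta$.

Let $P_l$ be the orthogonal projection of $L^2[0,1]$ onto the span of the indicators of the retained intervals of $X^l$. The $P_l$ are independent and identically distributed. Write $\bar P$ for their mean, $u_l=\lambda_l/\sigma_l$, and $(u\otimes P)f=u\,Pf$. Since $\sum_l\beta'_lu_l=0$,
$$
\Lambda^\top L(\beta')=\sum_l\beta_l'\,u_l\otimes P_l=\sum_l\beta'_l\,u_l\otimes(P_l-\bar P).
$$

Split $\{1,\dots,d\}$ into two sets $\mathcal D_1,\mathcal D_2$ that both satisfy the condition of Lemma 4.4. Such a split exists for large $d$, since a split by fair coins has this property with probability tending to one. Let $\Omega_2\ge\Omega$ be the analogue of $\Omega$ that uses only the components in $\mathcal D_2$. The operators $P_l-\bar P$ with $l\in\mathcal D_1$ are centered, independent, and independent of $\Omega_2$. Hence
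$$
E\Big\|\Omega^{1/2}\sum_{l\in\mathcal D_1}\beta'_l\,u_l\otimes(P_l-\bar P)\Big\|_F^2\le\sum_{l\in\mathcal D_1}\beta_l'^2\,E\big\|\Omega_2^{1/2}(u_l\otimes P_l)\big\|_F^2 .
$$
By the argument for (4.7), the last squared norm is at most $Cn\min\{\kappa_n(\mathcal D_2)+d/n,\ M_l/n\}$. Its expectation is $o(n)$ uniformly in $l$, by Lemma 4.4 and the boundedness of $E[(M_l/n)^2]$. The same argument applies with $\mathcal D_1$ and $\mathcal D_2$ exchanged. This proves (4.16).

Finally, (4.15) holds for $G^{(p)}_{lm}$ with $n(1-p)$ in place of $n$. With $\tau_p=(1-p)\tau$, it follows that
$$
\operatorname{tr}V^k=\tau_p^k+o_P(1),\qquad\operatorname{tr}J^k=\big(\tau_p|\beta|^2/\theta_n\big)^k+o_P(1)\ge\tau_p^k+o_P(1).
$$
By Theorem 2.1, the lower limit of the power is at least
$$
\Phi\bigg(\Big(\sum_{k=2}^q\frac{\tau_p^k}{2k}\Big)^{1/2}-z_\alpha\bigg).
$$
This exceeds $\pi(\tau)-\eta$ if $q$ is large and $p$ is small. ∎
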